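\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\diag}{\mathop{\rm diag}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Cs}{\mathbb{C}}
\newcommand{\Es}{\mathbb{E}}
\newcommand{\Rs}{\mathbb{R}}
\newcommand{\dn}{^{\downarrow}}
\def\qed{\hfill$\square$\smallskip}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{On the Existence of Finite-Dimensional Minimax Causal Filters under Invariant Model Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study causal, linear, time-invariant estimation of a stationary signal when the joint spectrum of the signal and the observations is uncertain. The uncertainty class may be any set of bounded power that is specified through the distribution of the eigenvalues of the actual spectrum relative to the nominal one. We determine all such classes that admit a rational minimax filter for every positive definite rational nominal spectrum. They are the classes whose worst-case mean square error is that of a convex constraint on two numbers: the power and the entropy power of the normalized estimation error. For these classes a filter of the order of the nominal model is enough. It follows that, among balls defined by a finite convex function of the relative eigenvalues that vanishes only at one, just those equivalent to a Kullback-Leibler ball have this property. For every other member of the Tau divergence family and every positive tolerance, no rational filter is minimax even for a first-order autoregressive signal in white noise.

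Keywords: Robust filtering, causal Wiener filter, minimax problem, Tau divergence family, minimum entropy filter, rational transfer function.
\end{abstract}

\section{Introduction}

Suppose that a signal has to be estimated in real time and that its statistical model is only approximately correct. The minimax approach surrounds the nominal model with an uncertainty class and looks for the filter with the smallest worst-case mean square error. Many classes have been proposed, among them contamination and total variation neighborhoods \cite{KP} and divergence balls. Levy and Nikoukhah \cite{LN} used the {\em Kullback-Leibler} divergence. They found that the nominal noncausal {\em Wiener} filter remains optimal, whereas the causal one has to be replaced by a risk-sensitive filter. Zorzi \cite{Z} embedded this divergence in the $\tau$ divergence family, $\tau\in[0,1]$, and extended the static and noncausal results beyond $\tau=0$. The causal problem is not treated in \cite{Z}. The recursive filters built on that work \cite{ZK} solve a different problem, in which the tolerance is imposed on each time increment.

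Whether the causal problem has a solution of {\em Kalman} type depends on one property: a rational nominal spectrum must lead to a rational, that is finite-dimensional, minimax filter. This property is known for the nominal mean square error, for the $H_\infty$ criterion \cite{HSK}, and for the risk-sensitive or minimum entropy criterion \cite{MG,IMG,IM}. The related anisotropic norm is also computed through {\em Riccati} equations \cite{DVKS}. There are negative results for particular criteria as well. Extremal problems in $H_p$ with rational data have solutions containing fractional powers \cite{MR}. Optimal mixed $H_2/H_\infty$ controllers are in general of infinite order \cite{M}. Closest to our setting, Kargin, Hajar, Malik and Hassibi \cite{KHMH} found that the minimax filter for a {\em Wasserstein} ball is in general not rational. To our knowledge, it has not been determined which uncertainty classes have the property.

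In this paper we answer this question for all {\em invariant} classes, in every dimension. These are the classes of bounded power which, like the $\tau$ divergence balls, see only the distribution of the eigenvalues of the normalized spectrum. They need not be convex, closed, or generated by a divergence. We prove that rational minimax filters exist for all nominal models if and only if the class acts on the estimation error as a convex constraint on its normalized power and entropy power. The minimax value is then approached by minimum entropy filters. So, within the invariant classes, the classical finite-dimensional theory cannot be enlarged.

Sufficiency follows from minimum entropy theory, and the contribution of the paper is necessity. We construct models for which a rational minimax filter yields a family of lines, each meeting a polynomial graph in many points. {\em L\"uroth}'s theorem and a dimension count force these lines to form a pencil. This makes the reciprocal of the least favorable weight an affine function of the error spectrum. We then integrate this local relation to recover the worst-case risk.

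The paper is organized as follows. Section \ref{sec_classes} introduces the uncertainty classes. Section \ref{sec_causal} contains the characterization and its consequence for divergence balls. Section \ref{sec_case} examines the $\tau$ divergence family on a first-order model, and Section \ref{sec_concl} concludes. The proofs are collected in the Appendix.

We use the following notation. Processes are real, stationary, of zero mean, and in discrete time. On the unit circle $z=e^{\mathrm{i}\vartheta}$, and a star is the conjugate transpose. The symbol $\int$ without limits is the mean value over the circle or over $(0,1)$, according to the integrand. For a Hermitian $k\times k$ matrix function $\Phi$, the {\em profile} $\Phi\dn$ is the nonincreasing function on $(0,1)$ distributed as the $i$-th eigenvalue of $\Phi(\vartheta)$, where $i$ and $\vartheta$ are independent and uniform. For a scalar function it is the usual decreasing rearrangement. For scalar $w\geq0$ we put $G(w)=\exp\int\log w$. A vector in $\Rs^m$ is identified with a function on $(0,1)$ that is constant on $m$ equal cells.

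\section{Invariant Uncertainty Classes}\label{sec_classes}

Fix $n,p\geq1$ and put $q=n+p$. The signal $x(t)$ has dimension $n$ and the observation $y(t)$ has dimension $p$. A {\em nominal model} is a rational joint spectral density $\Sigma$ of $(x,y)$ that is bounded and positive definite on the unit circle. We write $\Sigma=\Gamma\Gamma^*$ with $\Gamma$ and $\Gamma^{-1}$ causal and stable. The {\em order} of a rational transfer function is its {\em McMillan} degree, and the order of the model is that of $\Gamma$. As in \cite{Z}, the actual spectral density $\tilde\Sigma$ is described by the normalized spectrum
\[
\Phi=\Gamma^{-1}\tilde\Sigma\,\Gamma^{-*}.
\]

\begin{definition}
A set $\Bc$ of $q\times q$ spectral densities is an {\em invariant class} if membership of $\Phi$ in $\Bc$ depends only on $\Phi\dn$, and $0<\sup_{\Phi\in\Bc}\int\tr\Phi<\infty$.
\end{definition}

The main examples are the divergence balls
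\begin{equation}\label{ball}
\Bc=\Big\{\Phi>0:\ \int\tr\varphi(\Phi)\leq c\Big\},\qquad c>0,
\end{equation}
where $\varphi:(0,\infty)\to[0,\infty)$ is convex and vanishes only at $1$. The $\tau$ divergence of \cite{Z} between zero mean processes corresponds to
\begin{equation}\label{phitau}
\varphi_\tau(t)=\begin{cases}
t-1-\log t, & \tau=0,\\[1mm]
\dfrac{t^\tau}{\tau(\tau-1)}+\dfrac{t}{1-\tau}+\dfrac1\tau, & 0<\tau<1,\\[3mm]
t\log t-t+1, & \tau=1.
\end{cases}
\end{equation}
The case $\tau=0$ is the {\em Itakura-Saito} distance, which is twice the {\em Kullback-Leibler} rate between Gaussian processes. The choice $\varphi(t)=|t-1|$ gives a total variation ball. The choice $\varphi(t)=(\sqrt t-1)^2$ gives a {\em Bures-Wasserstein} ball for the normalized innovations.

A {\em filter} is a causal transfer function $\Lambda(z)=\sum_{k\geq0}\Lambda_kz^{-k}$ with real, absolutely summable $n\times p$ coefficients. Its nominal error spectrum and its actual mean square error per component are
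\[
E_\Lambda=[\,I\ \ {-\Lambda}\,]\,\Sigma\,[\,I\ \ {-\Lambda}\,]^*,\qquad
J(\Phi,\Lambda)=\tfrac1n\,\Es\|x(t)-(\Lambda y)(t)\|^2 .
\]

\begin{proposition}\label{prop_risk}
For an invariant class, $\sup_{\Phi\in\Bc}J(\Phi,\Lambda)=R(E_\Lambda)$, where
\begin{equation}\label{risk}
R(E)=\sup_{\Phi\in\Bc}\int_0^1\Phi\dn(nu/q)\,E\dn(u)\,\mathrm du .
\end{equation}
\end{proposition}

We call $R$ the {\em risk} of the class. Formula (\ref{risk}) also defines it on bounded scalar functions. Two classes with the same risk are called {\em equivalent}, since they pose the same filtering problem.

\begin{definition}
An invariant class is {\em entropic} if there is a compact convex set $\Cc\subset\{(a,b):0\leq b\leq a\}$ such that $R(E)=R_\Cc(E)$ for all bounded $E\geq0$, where
\[
R_\Cc(E)=\sup\Big\{\int wE\dn:\ w\geq0,\ \int w=a,\ G(w)\geq b\ \text{ for some }(a,b)\in\Cc\Big\}.
\]
\end{definition}

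Here $w$ plays the role of the spectrum of the estimation error after it has been whitened according to the nominal model. Thus $\int w$ is its power and $G(w)$ is its entropy power. The set $\Cc=\{(1,1)\}$ gives the nominal mean square error, and $\Cc=\{(1,0)\}$ gives the $H_\infty$ criterion. The singletons between them give criteria of the kind used in anisotropy-based theory \cite{DVKS}. The {\em Kullback-Leibler} ball corresponds to
\begin{equation}\label{CKL}
\Cc=\{(a,b):\ 0<b\leq a,\ a-1-\log b\leq c/n\}.
\end{equation}

\begin{proposition}\label{prop_dual}
For bounded $E\geq0$,
\[
R_\Cc(E)=\inf_{\gamma>\|E\|_\infty}\ \max_{(a,b)\in\Cc}\ \big[\gamma a-b\,G(\gamma-E\dn)\big].
\]
\end{proposition}

\section{Causal Robust Filtering}\label{sec_causal}

A filter is {\em minimax} if it attains the infimum in
\begin{equation}\label{minimax}
\inf_\Lambda\ \sup_{\Phi\in\Bc}\ J(\Phi,\Lambda).
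\end{equation}
Rational filters are dense among all filters. Hence, if none of them is minimax, every finite-dimensional filter is strictly outperformed by another one.

To state the result we need the set of weights allowed by the class,
\[
\Wc=\Big\{w\in L^1(0,1):\ w\geq0,\ \int w\dn E\dn\leq R(E)\text{ for all bounded }E\geq0\Big\}.
\]
We say that $w\in\Wc$ is {\em least favorable} for a function $E$ on $(0,1)$ if $\int wE=R(E)$.

\begin{theorem}\label{main}
For every $n,p\geq1$ and every invariant class $\Bc$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every nominal model has a rational minimax filter.
\item[(ii)] For every $m$, if $E,w\in(0,\infty)^m$ and $w$ is least favorable for $E$, then the points $(E_i,1/w_i)$, $i=1,\ldots,m$, lie on a line.
\item[(iii)] The class $\Bc$ is entropic.
\item[(iv)] For every $N$, every nominal model of order $N$ has a rational minimax filter of order at most $N$.
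\end{enumerate}
\end{theorem}

Condition (i) places no bound on the order of the filter. Its equivalence with (iv) therefore rules out any intermediate behavior: no invariant class always has finite-dimensional minimax filters but sometimes needs more states than the {\em Kalman} filter. Condition (ii) is a test that involves no dynamics. Applied to divergence balls, it gives the following.

\begin{corollary}\label{cor}
Fix $\varphi$ as in (\ref{ball}) and one tolerance $c>0$. Every nominal model has a rational minimax filter if and only if, for some $k>0$,
\[
\varphi(t)=k\,(t-1-\log t)\qquad\text{for all }t\geq1 .
\]
In that case the ball is equivalent to a {\em Kullback-Leibler} ball.
\end{corollary}

The values of $\varphi$ on $(0,1)$ do not matter, because lowering the spectrum never increases the error. The corollary excludes the $\tau$ divergence for every $\tau\in(0,1]$ and the total variation distance. It also excludes the {\em Bures-Wasserstein} distance, in agreement with \cite{KHMH}. The contamination class $\{\Phi\geq(1-\epsilon)I,\ \int\tr\Phi=q\}$, $0<\epsilon<1$, is excluded too. Indeed its risk, $(1-\epsilon)\int E\dn+(\epsilon q/n)\|E\|_\infty$, is a multiple of that of a total variation ball.

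\begin{remark}
For a class that is not entropic, failure is not confined to isolated models. The proof gives a family of models indexed by an open set of polynomials of some fixed degree. Outside a proper algebraic subset, none of these models has a rational minimax filter.
\end{remark}

\begin{remark}
Filtering is the special case of output feedback control in which the control does not affect the measurement. Hence, if $R$ is not entropic, there are finite-dimensional plants for which no finite-dimensional controller minimizes the risk $R$ of the regulated output spectrum.
\end{remark}

\section{Case Study}\label{sec_case}

The models used to prove Theorem \ref{main} have high order. For the $\tau$ divergence family the obstruction already appears in the simplest example of {\em Kalman} filtering. Let $n=p=1$ and take the nominal model
\begin{equation}\label{ar}
x(t+1)=\alpha x(t)+u(t),\qquad y(t)=x(t)+v(t),\qquad 0<|\alpha|<1,
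\end{equation}
where $u$ and $v$ are uncorrelated white noises with positive variances.

\begin{theorem}\label{thm_ar}
For the model (\ref{ar}), every $\tau\in(0,1]$ and every $c>0$, no rational filter is minimax over the ball (\ref{ball}) with $\varphi=\varphi_\tau$.
\end{theorem}

The reason can be read from one equation. The error spectrum of the noncausal {\em Wiener} filter has the form $\sigma/\xi$, with $\sigma>0$, $\xi=|1-\zeta z|^2$ and $0<|\zeta|<1$. For $\tau<1$, the error spectrum $E$ of a rational minimax filter has to satisfy
\begin{equation}\label{areq}
\xi E=\sigma+\kappa\,(1-E/\gamma)^{1/(1-\tau)}
\end{equation}
for some $\kappa,\gamma>0$. At $\tau=0$ this is linear in $E$ and gives the first-order spectrum $(\sigma+\kappa)/(\xi+\kappa/\gamma)$. For $\tau>0$ it has no rational solution. This is so even when $1/(1-\tau)$ is an integer, the case in which the least favorable spectrum of the noncausal problem in \cite{Z} is rational.

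\section{Conclusions}\label{sec_concl}

We have identified the invariant uncertainty classes for which every nominal model has a finite-dimensional minimax causal filter. They are those that act on the error through a convex constraint on power and entropy power. In the $\tau$ divergence family only $\tau=0$ qualifies. For $\tau>0$, an exactly optimal finite-dimensional linear time-invariant filter therefore requires, in general, a different formulation of the problem, such as the incremental one in \cite{ZK}. Our results do not cover classes that single out particular frequencies or components.

\section*{Appendix}
\appendix

\section{Proof of Proposition \ref{prop_risk} and Proposition \ref{prop_dual}}

We use the standard properties of decreasing rearrangements, see \cite{BS}.

Let $T=[\,I\ \ {-\Lambda}\,]\Gamma$, so that $nJ=\int\tr(\Phi T^*T)$. By the trace inequality of {\em von Neumann} and the {\em Hardy-Littlewood} inequality, this is at most $q\int\Phi\dn(T^*T)\dn$. Equality is reached without changing $\Phi\dn$: on $[0,\pi]$, give $\Phi$ the eigenvectors of $T^*T$ and arrange its eigenvalues, over all components and frequencies, in the same order as those of $T^*T$. The eigenvalues of $T^*T$ are those of $E_\Lambda=TT^*$ together with $p$ zeros. A change of variable proves Proposition \ref{prop_risk}.

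For Proposition \ref{prop_dual} we may take $E=E\dn$. Fix $(a,b)$. If $\int w=a$ and $G(w)\geq b$, {\em Jensen}'s inequality gives
\[
\int wE=\gamma a-\int w(\gamma-E)\leq\gamma a-b\,G(\gamma-E).
\]
We claim that the supremum of the left side over $w$ equals the infimum of the right side over $\gamma$. If $a=b$, take $w=a$ and let $\gamma\to\infty$. If $a>b$, put $w_\gamma=b\,G(\gamma-E)/(\gamma-E)$. Then $G(w_\gamma)=b$, and $a(\gamma)=\int w_\gamma$ is continuous and tends to $b$ as $\gamma\to\infty$. If $a(\gamma)=a$ for some $\gamma$, then $w_\gamma$ gives equality. Otherwise $a(\gamma)<a$ for all $\gamma$. Add to $w_\gamma$ the mass $a-a(\gamma)$ on the set where $E>\|E\|_\infty-\epsilon$. The two sides then differ by at most $a(\gamma-\|E\|_\infty+\epsilon)$, which proves the claim.

The right side is affine in $(a,b)$ and convex in $\gamma$. Since $\Cc$ is compact and convex, the minimax theorem allows us to exchange the maximum and the infimum. \qed

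\section{Proof of Theorem \ref{main}}

The implication (iv)$\Rightarrow$(i) is trivial. We prove three lemmas and then the other three implications.

\subsection{Three lemmas}

\begin{lemma}\label{lem_R}
On bounded scalar functions, $R$ has the following properties.
\begin{enumerate}
\item[(a)] It is monotone and sublinear, $0<R(1)<\infty$, and $|R(E)-R(E')|\leq R(1)\|E-E'\|_\infty$.
\item[(b)] Averaging $E\geq0$ over the cells of a partition does not increase $R(E)$. In particular $R(E)\geq R(1)\int E$.
\item[(c)] If $E_j\geq0$, $E_j\to E$ in $L^1$ and $\|E_j\|_\infty\leq\|E\|_\infty$, then $\limsup_j R(E_j)\leq R(E)$.
\end{enumerate}
\end{lemma}

\noindent{\em Proof.} By (\ref{risk}), $R$ is a supremum of functionals $\int\omega E\dn$, with $\omega\geq0$ nonincreasing and $\int\omega\leq R(1)$. Each of these is the supremum of $\int\omega'E$ over the rearrangements $\omega'$ of $\omega$, which gives (a). Averaging does not increase $\int_0^uE\dn$ for any $u$, which gives (b). Finally $\omega(u)\leq R(1)/u$, so for $0<\delta<1$
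\[
\int\omega\,(E_j\dn-E\dn)\leq R(1)\big(\|E\|_\infty-E\dn(\delta)\big)+\frac{R(1)}{\delta}\|E_j-E\|_1 .
\]
Letting $j\to\infty$ and then $\delta\to0$ gives (c). \qed

For real $\zeta$ with $0<|\zeta|<1$, put
\[
\Theta(z)=\frac{z}{1-\zeta z},\qquad \xi=|1-\zeta z|^2=1+\zeta^2-2\zeta\cos\vartheta .
\]
Thus $\Theta$ is strictly anticausal and $|\Theta|^2=1/\xi$. If $X$ is real rational in $z$, then $|X|^2$ is a rational function of $\xi$ on the circle. The next lemma is the usual duality argument for extremal problems with rational kernels \cite{MR}, \cite[Chapter 8]{D}.

\begin{lemma}\label{lem_opt}
Let $r$ be a convex, monotone, {\em Lipschitz} functional on the even continuous functions on the circle. Let $s$ be such a function and let $f\in\Rs$. Suppose that a rational filter $K$ minimizes $r(s+|f\Theta-K|^2)$ among scalar filters. Put $X=f\Theta-K$ and $E=s+|X|^2$. Then $r$ has a subgradient $\mu$ at $E$, an even nonnegative measure, such that either $X\mu=0$ or $\mu$ has the continuous density
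\[
w=\frac{\kappa}{\xi\,(E-s)}\qquad\text{for some }\kappa>0 .
\]
\end{lemma}

\noindent{\em Proof.} By optimality, the directional derivative $r'(E;\cdot)$ is nonnegative on the linear span of the functions $\mathrm{Re}(Xz^k)$, $k\geq0$. The {\em Hahn-Banach} theorem gives a linear functional $\mu\leq r'(E;\cdot)$ that vanishes on this span. It is a subgradient, and it is an even nonnegative measure because $r$ is monotone. Since $\mathrm{Im}(Xz^k)$ is odd, $\int Xz^k\,\mathrm d\mu=0$ for all $k\geq0$.

By the theorem of {\em F. and M. Riesz}, $X\mu$ has a density $g$ in the {\em Hardy} space $H^1$ of the disc, and $g(0)=0$. Thus $g=wX$, where $w$ is the density of the absolutely continuous part of $\mu$. On the circle,
\[
\xi\,w|X|^2=(1-\zeta z)\,\frac{g(z)}{z}\,\big(f-(z-\zeta)K(1/z)\big).
\]
The right side is in $H^1$ and the left side is nonnegative, so both equal a constant $\kappa\geq0$. If $\kappa=0$, then $g=0$ and $X\mu=0$. If $\kappa>0$, integrability of $w$ prevents the rational function $X$ from vanishing on the circle. Then $\mu$ has no singular part and $w$ is as stated. \qed

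\begin{lemma}\label{lem_alg}
For each $d$, all polynomials $s(\xi)$ of degree at most $d$ outside a proper algebraic subset have the following property. Let $E$ and $A$ be rational functions of $\xi$, with $E$ nonconstant and
\begin{equation}\label{lines}
\xi E-A=\xi s .
\end{equation}
Suppose that the map $\xi\mapsto(E,A)$ takes infinitely many of its values at $11$ or more points. Then $1$, $E$ and $A$ are linearly dependent.
\end{lemma}

\noindent{\em Proof.} By {\em L\"uroth}'s theorem, $\Cs(E,A)=\Cs(t)$ for a rational function $t(\xi)$. After a {\em M\"obius} transformation, $t(\infty)=\infty$. Since $t$ is a rational function of $(E,A)$, the hypothesis shows that its degree $\ell$ is at least $11$. Write $E=P(t)$ and $A=Q(t)$ with $P,Q$ rational.

Let $t_0\in\Cs\cup\{\infty\}$ be a pole of $P$ or $Q$, let $k$ be the larger of the two pole orders, and let $u$ be a local coordinate vanishing at $t_0$. The values $P_0,Q_0$ of $u^kP,u^kQ$ at $t_0$ are finite and not both zero. Multiply (\ref{lines}) by $u^k$. Near every finite point of $t^{-1}(t_0)$ we get
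\[
\xi P_0-Q_0=O\big(u(t(\xi))\big).
\]
The left side is a nonzero polynomial of degree at most one. So $t^{-1}(t_0)$ contains at most one finite point, counted with multiplicity. As $\ell\geq2$, it contains $\infty$, and hence $t_0=\infty$.

Consequently $P$ and $Q$ are polynomials, the larger of their degrees being $k\geq1$. Moreover $t$ is either a polynomial of degree $\ell$ or such a polynomial divided by $\xi-\xi_0$. Its pole at infinity has order $\ell'\in\{\ell-1,\ell\}$. The orders of $\xi P(t)$ and $Q(t)$ at infinity are congruent to $1$ and $0$ modulo $\ell'$, so their leading terms cannot cancel. By (\ref{lines}),
\[
d+1\geq k(\ell-1).
\]

If $k=1$ we are done. Let $k\geq2$. The triple $(t,P,Q)$ is described by at most $(\ell+2)+(2k+2)$ complex parameters, and
\[
\ell+2k+4<k(\ell-1)\leq d+1\qquad\text{for }\ell\geq11,\ k\geq2 .
\]
The polynomial $s$ is the polynomial part of $P(t)-Q(t)/\xi$, so its $d+1$ coefficients are polynomials in these parameters. They therefore satisfy a nontrivial algebraic equation. Only finitely many pairs $(\ell,k)$ can occur for a given $d$, and this proves the lemma. \qed

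We call a real polynomial {\em generic} if it has the property in Lemma \ref{lem_alg}. Generic polynomials are uniformly dense in the continuous functions on any compact interval.

\subsection{Proof that (i) implies (ii)}

Let $E,w\in(0,\infty)^m$, with $w$ least favorable for $E$, and put $\rho=R(E)=\int wE>0$. We may assume that $E$ is not constant. Transfer $E$ and $w$ to $[0,\pi]$ by repeating their pattern of $m$ cells $11$ times, and extend them to even functions on the circle. This leaves their joint distribution unchanged.

\medskip\noindent{\bf Step 1: the models.}
Let $\bar E_j$ and $\bar w_j$ be the {\em Fej\'er} means of $E$ and $w$. They are even trigonometric polynomials, obey the same bounds as $E$ and $w$, and converge to them in $L^1$. By Lemma \ref{lem_R}(c) there are numbers $\eta_j>0$, tending to zero, with
\[
R(\bar E_j)\leq\rho+\eta_j,\qquad \int\bar w_j\bar E_j\geq\rho-\eta_j .
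\]
Put $\delta_j=\sqrt{\eta_j}$. From now on $j$ is large.

Take $\zeta=1/2$, so that $1/4\leq\xi\leq9/4$, and fix $\epsilon>0$ with $4\epsilon^2<\min w\cdot\min E$. Write $\bar w_j=|U_j|^2$, where $U_j$ and $1/U_j$ are rational filters. Define
\[
X_j=\epsilon\,\Theta/U_j,\qquad f_j=\epsilon/U_j(2),\qquad \bar K_j=f_j\Theta-X_j .
\]
The pole at $z=2$ cancels in $\bar K_j$, so $\bar K_j$ is a filter. The function $\bar w_jX_j=\epsilon\,\Theta U_j^*$ is strictly anticausal. Hence, for every scalar filter $K$,
\begin{equation}\label{pyth}
\int\bar w_j|f_j\Theta-K|^2=\int\bar w_j|X_j|^2+\int\bar w_j|K-\bar K_j|^2 .
\end{equation}
Since $|X_j|^2=\epsilon^2/(\xi\bar w_j)$, both $|X_j|^2$ and $\bar E_j-|X_j|^2$ are bounded below by a positive constant independent of $j$. Choose any generic polynomial $s_j(\xi)$ such that
\begin{equation}\label{sj}
R(1)\,\big\|s_j+|X_j|^2-\bar E_j\big\|_\infty<\eta_j .
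\end{equation}
Then $0<s_j\leq(1-\delta_j)\bar E_j$.

In the $j$-th model, $y$ is normalized white noise. The first component of $x$ is $f_j\Theta y_1$ plus a noise of spectrum $s_j$. The other components, if any, are noises of spectrum $(1-\delta_j)\bar E_j$. These $n$ noises are uncorrelated with each other and with $y$. The joint spectrum is rational and positive definite, so by (i) there is a rational minimax filter.

Changing the sign of rows $2,\ldots,n$ of a filter, or of columns $2,\ldots,p$, does not change the profile of its error spectrum. The worst-case error is convex in the filter. By averaging, there is therefore a rational minimax filter whose entries all vanish except the $(1,1)$ entry $K_j$. In particular $K_j$ minimizes $r_j(s_j+|f_j\Theta-K|^2)$, where
\[
r_j(E')=R\big(\diag(E',(1-\delta_j)\bar E_j,\ldots,(1-\delta_j)\bar E_j)\big).
\]
Put
\[
E_j=s_j+|f_j\Theta-K_j|^2,\qquad A_j=\xi\,(E_j-s_j).
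\]
These are rational functions of $\xi$, and $\xi E_j-A_j=\xi s_j$.

\medskip\noindent{\bf Step 2: convergence.}
Comparison with $\bar K_j$ and (\ref{sj}) give $r_j(E_j)\leq\rho+2\eta_j$. For a lower bound, note that $\bar w_j$ is an average of rotations of $w$, and that $w\in\Wc$. By the {\em Hardy-Littlewood} inequality, $\frac1n\int\bar w_j\tr D\leq R(D)$ for every bounded diagonal $D\geq0$. Together with (\ref{pyth}) and (\ref{sj}), this gives
\begin{equation}\label{lower}
r_j(E_j)\geq\Big(1-\delta_j+\frac{\delta_j}{n}\Big)\rho-2\eta_j+\frac1n\int\bar w_j|K_j-\bar K_j|^2 .
\end{equation}
Hence $K_j-\bar K_j\to0$ in $L^2$, and so
\begin{equation}\label{conv}
E_j\to E,\qquad A_j\to\epsilon^2/w\qquad\text{in }L^1 .
\end{equation}
Moreover $r_j(s_j)\leq(1-\delta_j)(\rho+\eta_j)$ by monotonicity. Since $\eta_j=\delta_j^2$, (\ref{lower}) also yields
\begin{equation}\label{strict}
r_j(s_j)<r_j(E_j).
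\end{equation}

\noindent{\bf Step 3: the linear relation.}
Apply Lemma \ref{lem_opt} to $r_j$ and $K_j$. In its first alternative we would have $\int(E_j-s_j)\,\mathrm d\mu=0$, and the subgradient inequality would contradict (\ref{strict}). So $r_j$ has at $E_j$ a subgradient with continuous density $w_j=\kappa_j/A_j$, where $\kappa_j>0$.

Let $E'$ be obtained from $E_j$ by exchanging its values on two short intervals of equal length, centered at $\vartheta,\vartheta'\in(0,\pi)$, and doing the same on their mirror images. Then $r_j(E')=r_j(E_j)$. Apply the subgradient inequality to the {\em Fej\'er} means of $E'$ and use Lemma \ref{lem_R}(c). We obtain $\int w_j(E'-E_j)\leq0$. Shrinking the intervals gives
\[
\big(w_j(\vartheta)-w_j(\vartheta')\big)\big(E_j(\vartheta)-E_j(\vartheta')\big)\geq0 .
\]
Suppose that $E_j(\vartheta)=E_j(\vartheta')$ and that $\vartheta$ is not a critical point of $E_j$. Approaching $\vartheta$ from both sides shows that $w_j(\vartheta)=w_j(\vartheta')$, and hence $A_j(\vartheta)=A_j(\vartheta')$.

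By (\ref{conv}) and the intermediate value theorem, $E_j$ takes every value of some interval in the interior of each of the $11$ repetitions. Only finitely many of these values are critical, and $\xi$ is injective on $[0,\pi]$. Lemma \ref{lem_alg} now shows that $1$, $E_j$ and $A_j$ are linearly dependent. Normalize the coefficients of this relation and pass to a subsequence in (\ref{conv}). It follows that $1$, $E$ and $1/w$ are linearly dependent, which is (ii).

The choice of $s_j$ was arbitrary. So, if (ii) fails for $(E,w)$, then for all large $j$ no generic $s_j$ satisfying (\ref{sj}) gives a model with a rational minimax filter. \qed

\subsection{Proof that (ii) implies (iii)}

Define the compact convex set
\[
\Cc=\Big\{(a,b):\ 0\leq b\leq a,\ \ b\int E+(a-b)\|E\|_\infty\leq R(E)\ \text{ for all bounded }E\geq0\Big\}.
\]
We show that $R=R_\Cc$. Both functionals are monotone, are {\em Lipschitz} for the uniform norm, and satisfy Lemma \ref{lem_R}(c). Approximating a profile from above by step functions, we see that it is enough to consider positive nonconstant vectors.

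\medskip\noindent{\bf Step 1: a smooth selection of least favorable weights.}
The set $\Wc_m=\Wc\cap\Rs^m$ is compact, convex and invariant under permutations. By Lemma \ref{lem_R}(b), cell averages of elements of $\Wc$ belong to $\Wc$. Hence $\Wc_m$ contains the constant $R(1)$, and $R(E)=\max_{w\in\Wc_m}\int wE$ for $E\in[0,\infty)^m$.

Fix $\kappa>0$. For $s\in\Rs^m$, let $w(s)$ be the maximizer of
\[
\sum_i\,(w_is_i+\kappa\log w_i)
\]
over $\Wc_m$. The objective is strongly concave on this bounded set. So $w(s)$ is unique, positive and {\em Lipschitz} in $s$, and it is the gradient of the maximal value. By averaging, $w(s)$ is unchanged as a function on $(0,1)$ when the cells are subdivided into equal parts.

Let $s$ be positive and nonconstant. The first-order condition says that $w(s)$ is least favorable for $s+\kappa/w(s)$. By (ii), the vectors $1$, $s$ and $1/w(s)$ are linearly dependent. Thus
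\begin{equation}\label{affine}
1/w_i(s)=c_0(s)-c_1(s)\,s_i,\qquad i=1,\ldots,m,
\end{equation}
with $c_0$ and $c_1$ locally {\em Lipschitz}. By permutation invariance, $w(s)$ is ordered in the same way as $s$, and also in the same way as $s+\kappa/w(s)$. In particular $c_1\geq0$.

\medskip\noindent{\bf Step 2: curves along which $c_0$ and $c_1$ are constant.}
Let $s(t)$, $0\leq t\leq t_1$, be a $C^1$ curve of positive nonconstant vectors, and let $\bar c_0,\bar c_1$ be the values of $c_0,c_1$ at $s(0)$. Suppose that $\bar c_0-\bar c_1s_i>0$ along the curve and that
\begin{equation}\label{char}
\sum_i\frac{\dot s_i}{(\bar c_0-\bar c_1s_i)^2}=0,\qquad
\sum_i\frac{s_i\dot s_i}{(\bar c_0-\bar c_1s_i)^2}=0 .
\end{equation}
We claim that $c_0$ and $c_1$ are constant along it.

Let $g(s)$ and $h(s)$ be the vectors with components $w_i(s)^2$ and $s_iw_i(s)^2$. They are linearly independent. At almost every $s$, (\ref{affine}) gives
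\[
Dw=c_1\diag(g)-g\,\nabla c_0^T+h\,\nabla c_1^T ,
\]
and this matrix is symmetric because $w$ is a gradient. So $B=h\,\nabla c_1^T-g\,\nabla c_0^T$ is symmetric. If $v$ is orthogonal to $g$ and $h$, then $Bv=B^Tv=0$, whence $\nabla c_0^Tv=\nabla c_1^Tv=0$. Therefore, for almost every $s$ and all $v$,
\[
|\nabla c_0^Tv|+|\nabla c_1^Tv|\leq L\,\big(|g(s)^Tv|+|h(s)^Tv|\big),
\]
with $L$ locally bounded. The vectors $g,h$ depend continuously on $s$. By mollifying $c_0$ and $c_1$, we may thus integrate this inequality along any $C^1$ curve.

Put $\Delta(t)=|c_0(s(t))-\bar c_0|+|c_1(s(t))-\bar c_1|$. By (\ref{affine}) and (\ref{char}), both $g^T\dot s$ and $h^T\dot s$ are $O(\Delta)$. Hence $\Delta(t)\leq L'\int_0^t\Delta$ for some constant $L'$, and {\em Gronwall}'s lemma proves the claim.

\medskip\noindent{\bf Step 3: reduction to a single peak.}
The argument in this step resembles the equal variable method for symmetric inequalities \cite{C}. Fix a positive nonconstant vector $s$, and write
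\[
w=w(s),\quad E=s+\kappa/w,\quad a=\int w,\quad b=G(w),\quad \bar c_0=c_0(s),\quad \bar c_1=c_1(s).
\]
Subdivide the cells so that their number $m$ is large. Let $\Sc$ be the set of vectors $s'\in\Rs^m$ with $\min s'\geq\min s$ and $1/w(s')=\bar c_0-\bar c_1s'$ that also satisfy
\[
\begin{array}{lll}
\int w(s')=a, & G(w(s'))=b & \quad\text{if }\bar c_1>0,\\[2mm]
\int s'=\int s, & \int (s')^2=\int s^2 & \quad\text{if }\bar c_1=0 .
\end{array}
\]
This set is compact, contains $s$, and contains no constant vector. In both cases the two displayed quantities are conserved along curves satisfying (\ref{char}). Indeed, for $\bar c_1>0$, Step 2 gives $\dot w_i=\bar c_1w_i^2\dot s_i$ and $\dot w_i/w_i=\bar c_1(\bar c_0-\bar c_1s_i)w_i^2\dot s_i$. For $\bar c_1=0$ the statement is immediate.

Choose $s^{(m)}\in\Sc$ whose largest coordinate is as large as possible. We claim that its other $m-1$ coordinates are equal. If not, label three of its coordinates so that $s_1<s_2\leq s_3$, with $s_3$ the largest. Move only these three, with $\dot s_3=1$ and with $\dot s_1,\dot s_2$ determined by (\ref{char}). Writing $w_i$ for $1/(\bar c_0-\bar c_1s_i)$ along the curve, we have
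\[
w_1^2\dot s_1=w_3^2\,\frac{s_3-s_2}{s_2-s_1}\geq0,\qquad
w_2^2\dot s_2=-w_3^2\,\frac{s_3-s_1}{s_2-s_1}<0 .
\]
For a short time the order $s_1<s_2\leq s_3$ persists and the minimum does not decrease. By Step 2 the curve stays in $\Sc$, while its largest coordinate grows. This contradiction proves the claim.

Put $w^{(m)}=w(s^{(m)})$ and $E^{(m)}=s^{(m)}+\kappa/w^{(m)}$. By Step 1, $w^{(m)}$ is least favorable for $E^{(m)}$.

\medskip\noindent{\bf Step 4: the limit $m\to\infty$.}
We prove that
\begin{equation}\label{goal}
(a,b)\in\Cc\qquad\text{and}\qquad R_\Cc(E)\leq R(E).
\end{equation}

{\em Case $\bar c_1>0$.} Here $w$ is not constant, so $a>b$. With $\gamma=\bar c_0/\bar c_1$ and $\beta=1/\bar c_1-\kappa$,
\[
E=\gamma-\beta/w,\qquad E^{(m)}=\gamma-\beta/w^{(m)},\qquad R(E)=R(E^{(m)})=\gamma a-\beta .
\]
Also $\beta\geq0$, because $w$ and $E$ are ordered in the same way.

The vector $w^{(m)}$ has a value $H_m\in[a,ma]$ on one cell and a smaller value $L_m$ on the others. From $G(w^{(m)})=b$ and $\int w^{(m)}=a$ we get $L_m\to b$ and $H_m/m\to a-b>0$. Since $w^{(m)}\in\Wc$, every bounded $E'\geq0$ satisfies
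\[
L_m\int E'+(H_m-L_m)\int_0^{1/m}(E')\dn\leq R(E').
\]
In the limit this says that $(a,b)\in\Cc$.

Next, $\int E^{(m)}\to\gamma-\beta/b$ and $\|E^{(m)}\|_\infty\to\gamma$. Testing any $(a',b')\in\Cc$ against $E^{(m)}$ therefore gives $\gamma a'-\beta b'/b\leq R(E)$. If $w'\geq0$, $\int w'=a'$ and $G(w')\geq b'$, then {\em Jensen}'s inequality yields
\[
\int w'E=\gamma a'-\beta\int\frac{w'}{w}\leq\gamma a'-\beta\,\frac{b'}{b}\leq R(E).
\]
So (\ref{goal}) holds.

{\em Case $\bar c_1=0$.} Here $w$ and $w^{(m)}$ equal the constant $a=b$. Since $w\in\Wc$, we have $(a,a)\in\Cc$. Also $\int E^{(m)}=\int E$ and $R(E^{(m)})=R(E)$. The vector $s^{(m)}$ has a single peak and a fixed positive variance, so $\|E^{(m)}\|_\infty\to\infty$. Testing $(a',b')\in\Cc$ against $E^{(m)}$ forces $a'=b'$ and $a'\int E\leq R(E)$. A weight with $\int w'=a'$ and $G(w')\geq a'$ is constant. So (\ref{goal}) holds again.

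\medskip
Finally, $s\leq E$ and $R(E)=\int ws+\kappa$. By (\ref{goal}),
\begin{align*}
R(s)&\leq R(E)=\int ws+\kappa\leq R_\Cc(s)+\kappa,\\
R_\Cc(s)&\leq R_\Cc(E)\leq\int ws+\kappa\leq R(s)+\kappa .
\end{align*}
The set $\Cc$ does not depend on $\kappa$. Letting $\kappa\to0$ gives $R(s)=R_\Cc(s)$. \qed

\subsection{Proof that (iii) implies (iv)}

We use the solution of the discrete-time minimum entropy problem \cite{IMG,IM}, see also \cite{MG}, in the following form.

\begin{quote}
Consider a nominal model of order $N$. If some filter satisfies $\|E_\Lambda\|_\infty<\gamma$, then $\int\log\det(\gamma I-E_\Lambda)$ is maximized among such filters by a rational filter $\Lambda_\gamma$ of order at most $N$.
\end{quote}

The standard assumptions of that theory hold here, because $\Gamma$ is stable and is invertible on the circle and at infinity.

For any filter $\Lambda$ and any $\gamma>\|E_\Lambda\|_\infty$, Proposition \ref{prop_dual} and the quoted result give
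\[
R(E_{\Lambda_\gamma})\leq\max_{(a,b)\in\Cc}\big[\gamma a-b\,G(\gamma-E_\Lambda\dn)\big].
\]
The infimum of the right side over $\gamma$ is $R(E_\Lambda)$. So (\ref{minimax}) has a minimizing sequence of filters of order at most $N$.

By Lemma \ref{lem_R}(b) and the positivity of $\Sigma$, this sequence is bounded in $L^2$. Let $\Lambda^\circ$ be a weak limit point. It is causal, and its {\em Hankel} matrix has rank at most $N$, since all minors of size $N+1$ vanish in the limit. Thus $\Lambda^\circ$ is rational of order at most $N$. Its coefficients are square summable, so it is stable.

For each $\Phi$, the functional $J(\Phi,\cdot)$ is convex on $L^2$ and lower semicontinuous by {\em Fatou}'s lemma. It is therefore weakly lower semicontinuous, and so is the supremum over $\Phi$. Hence $\Lambda^\circ$ is minimax. \qed

\section{Proof of Corollary \ref{cor}}

In (\ref{risk}), the eigenvalues of $\Phi$ that are smaller than $1$ or that do not enter the integral can be replaced by $1$. This does not increase the divergence and does not decrease the integral. So, for $E\geq0$ on $(0,1)$,
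\begin{equation}\label{Rphi}
R(E)=\sup\Big\{\int wE:\ w\geq1,\ \int\varphi(w)\leq c/n\Big\},
\end{equation}
and the value is the same if $w\geq1$ is relaxed to $w>0$. If $\varphi$ has the stated form, then $R=R_\Cc$, with $\Cc$ as in (\ref{CKL}) and $c/k$ in place of $c$. Theorem \ref{main} applies.

Conversely, assume condition (ii) of Theorem \ref{main}. Take three pairs $(t_i,e_i)$ such that $t_i\geq1$ and $e_i$ is a positive subgradient of $\varphi$ at $t_i$. For large $m$, let $(w,E)$ equal these pairs on three cells. On the remaining cells use a fourth such pair, with $t_4>1$ chosen so that $\int\varphi(w)=c/n$. For every $w'$ allowed in (\ref{Rphi}),
\[
\int(w'-w)E\leq\int\varphi(w')-\int\varphi(w)\leq0 .
\]
So $w$ is least favorable for $E$, and the three points $(e_i,1/t_i)$ are collinear.

Hence all such points lie on one line. It follows that $\varphi'(t)=k-k'/t$ on $(1,\infty)$ for some constants $k,k'$. If the right derivative of $\varphi$ at $1$ were positive, then $t=1$ would contribute a segment not contained in that line. Thus $k'=k$, and $k>0$ because $\varphi$ is positive on $(1,\infty)$. \qed

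\section{Proof of Theorem \ref{thm_ar}}

The causal and causally invertible spectral factor $\Gamma_y$ of $y$ is a multiple of $(1-\zeta/z)/(1-\alpha/z)$, with $0<|\zeta|<1$. Let $\Sigma_x$ be the spectrum of $x$. Completing the square gives
\[
E_\Lambda=\sigma/\xi+|\Sigma_x/\Gamma_y^*-\Lambda\Gamma_y|^2,\qquad\sigma>0 .
\]
The function $\Sigma_x/\Gamma_y^*$ is a nonzero multiple of $1/((1-\alpha/z)(1-\zeta z))$. It is therefore the sum of a rational filter and $f\Theta$, with $f\neq0$. So the problem has the form considered in Lemma \ref{lem_opt}, with $r=R$ and $s=\sigma/\xi$. Suppose that a rational minimax filter exists, and let $E$ be its error spectrum.

Put $w=(\varphi_\tau')^{-1}(E/\lambda)$. For $\tau=1$ this is $w=e^{E/\lambda}$, with $\lambda>0$. For $\tau<1$ it is
\[
w=(1-E/\gamma)^{-\nu},\qquad \nu=\frac{1}{1-\tau}>1,\qquad\gamma=\lambda\nu>\|E\|_\infty .
\]
The integral $\int\varphi_\tau(w)$ is continuous in $\lambda$ and tends to zero as $\lambda\to\infty$. It tends to infinity at the lower end of the range of $\lambda$. For $\tau<1$ this holds because $E$ is smooth at its maximum and $\varphi_\tau$ grows linearly. Choose $\lambda$ so that the integral equals $c$.

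Let $\varphi_\tau^\star$ be the convex conjugate of $\varphi_\tau$. By (\ref{Rphi}),
\[
R(E')\leq\lambda c+\lambda\int\varphi_\tau^\star(E'/\lambda)
\]
for $E'$ uniformly close to $E$, with equality at $E'=E$. The right side is differentiable at $E$ with gradient $w$, so $w$ is the only subgradient of $R$ at $E$. Since $w>0$ and $f\Theta$ is not causal, the second alternative of Lemma \ref{lem_opt} holds. That is,
\begin{equation}\label{areq2}
\xi E=\sigma+\kappa/w,\qquad\kappa>0,
\end{equation}
which is (\ref{areq}) when $\tau<1$. Thus $w$, like $E$, is a rational function of $\xi$. Neither is constant, since otherwise both would be and (\ref{areq2}) would make $\xi$ constant.

\medskip\noindent{\bf Case $\tau=1$.} Differentiating with respect to $\xi$ gives $w'/w=E'/\lambda$. The left side has a nonzero residue at each finite zero or pole of $w$. The derivative of a rational function has no nonzero residue, a contradiction.

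\medskip\noindent{\bf Case $0<\tau<1$.} Put $V=1-E/\gamma$ and $Y=1/w$. Then $Y'/Y=\nu V'/V$, so the order of $Y$ at every point is $\nu$ times that of $V$. Equation (\ref{areq2}) reads
\begin{equation}\label{areq3}
\gamma\xi-\sigma=\gamma\xi V+\kappa Y .
\end{equation}
At a finite pole of $V$, the function $Y$ would have a pole of higher order, which nothing could cancel. So $V$ and $Y$ are polynomials, of degrees $k\geq1$ and $\nu k$. Their leading terms must cancel in (\ref{areq3}), which gives $\nu=(k+1)/k$.

The multiplicities of the roots of $Y$ are integers, so those of $V$ are multiples of $k$. Hence
\[
V=v\,(\xi-\xi_0)^k,\qquad Y=v_1(\xi-\xi_0)^{k+1}
\]
for some constants $v,v_1,\xi_0$. By (\ref{areq3}), $\gamma\xi-\sigma$ vanishes at $\xi_0$ to order at least $k$. Thus $k=1$, $\xi_0=\sigma/\gamma>0$, $\nu=2$ and $Y=V^2$, with $v$ real. Dividing (\ref{areq3}) by $\xi-\xi_0$ and setting $\xi=0$ gives $\gamma=-\kappa v^2\xi_0<0$, a contradiction. \qed

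\end{document}
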